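# A Short Proof of the Oracle Inequality for Model Selection in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Given nested value function classes and an offline dataset, the ModBE algorithm of Lee, Tucker, Nachum, Dai and Brunskill (2022) competes with the smallest Bellman-complete class without knowing which class that is. We give a short proof of this guarantee for the same algorithm and tolerances. The proof consists of one elementary moment bound and two applications of Markov's inequality. Its main step puts the training and validation losses in a single exponent, where the error of the algorithm's auxiliary regression drops out and never has to be estimated. We obtain the full Bellman error guarantee under a weaker hypothesis on the base algorithm. We also correct the regret bound: as printed, it lacks a factor $\sqrt H$, where $H$ is the horizon. A deterministic example shows that the printed bound is false and that ours is tight.

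## 1 Introduction

Model selection asks a learner to do about as well as it would if told which of several model classes to use. In supervised learning, comparing losses on held-out data is often enough. In offline reinforcement learning (RL), each candidate value function generates its own regression targets. The held-out losses of different candidates therefore contain different amounts of noise and cannot be compared directly.

Lee et al. (2022) overcame this difficulty for nested classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$. Their algorithm, ModBE, fits a candidate in a small class and then fits *challengers* from the larger classes to the candidate's own targets. It keeps the candidate unless some challenger does much better on validation data.

Their analysis starts from Bernstein's inequality and derives a risk bound for least squares. It then establishes four families of events, which control the candidates' errors, the challengers' errors, and the passage between true and validation losses in each direction. A chain of these estimates gives the result. We show that most of these intermediate statements are unnecessary.

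### 1.1 Contributions

**Theoretical Guarantees.** We reprove the main theorem of Lee et al. (2022, Theorem 2).

**Theorem 1** (informal version of Corollary 1). *With Fitted Q-Iteration as its base algorithm, ModBE has regret $\tilde{\mathcal O}(\sqrt{\log|\mathcal F_{k_*}|/n})$, where $\mathcal F_{k_*}$ is the smallest complete class and $\tilde{\mathcal O}$ hides horizon, coverage and logarithmic factors.*

The formal statement, Theorem 2, allows any regular base algorithm. It also drops the original requirement that the estimate at step $h+1$ be independent of the data at step $h$. The whole proof is in Appendices B.1 and B.2, and it quotes no concentration theorem or regression bound.

**Technical Highlights.** The difficult part is to show that an inaccurate candidate is rejected. The original proof first shows that the challenger is accurate. We instead bound directly the probability that a fixed function both wins the training regression and fails to expose the candidate. An inaccurate function is more likely to do the second but less likely to do the first. Because the training set is larger, the training effect dominates, and the resulting bound does not involve that function's error. This removes the least squares risk bound and the conversions between true and validation losses.

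**A Correction.** Our Bellman error bound is the one derived in the original proof, up to an absolute constant. Our regret bound is larger than the printed one by $\sqrt H$, because Lee et al. lose this factor when quoting a performance difference lemma. No proof can recover the printed bound (Proposition 1).

### 1.2 Additional Closely Related Work

We know of no proof of this theorem other than the original. We retain its division into two claims: ModBE does not go past the complete class, and stopping earlier does no harm.

Our tools are standard. Subtracting the loss of an auxiliary regression to cancel target noise appears in Antos et al. (2008). The variance calculation in Lemma 3 is the usual one for squared loss, used for example by Chen and Jiang (2019) and by Lee et al. Excluding each bad hypothesis by an exponential moment is the Cramér–Chernoff approach to fast rates; see Mehta and Williamson (2014) and van Erven et al. (2015). What we add is its joint application to the training regression and the validation test.

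Other selection rules were studied by Farahmand and Szepesvári (2011) and Jiang et al. (2015), and later by Zitovsky et al. (2023) and van der Laan et al. (2026). Their guarantees concern different procedures. For discounted problems with effective horizon $H$, Xi and Xie (2026) prove a lower bound corresponding to regret of order $H^2/\sqrt n$, which agrees with the corrected rate here.

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

Consider a Markov decision process with states $\mathcal X$, actions $\mathcal A$, horizon $H$ and reward function $r:\mathcal X\times\mathcal A\to[0,1]$. A policy $\pi$ has expected total reward $v(\pi)$ and state-action law $P_h^\pi$ at step $h$. Its regret is $\mathbf{Reg}(\pi)=v(\pi^*)-v(\pi)$, where $\pi^*$ is optimal.

A *model class* is a finite set of functions $\mathcal X\times\mathcal A\to[0,H]$ that contains $0$. For such a function $u$, put
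$$u(x)=\max_a u(x,a),\qquad Tu(x,a)=r(x,a)+\mathbb E[u(x')\mid x,a].$$
For a sequence $f=(f_1,\dots,f_H)$, set $f_{H+1}=0$ and let $\pi_f$ be the policy that is greedy for $f_h$ at step $h$. All ties are broken by fixed rules.

### 2.1 Offline Reinforcement Learning

The data consist of independent samples $D_1,\dots,D_H$. Each $D_h$ contains $n$ i.i.d. transitions $(x,a,r,x')$ with $(x,a)\sim\mu_h$. Define the squared Bellman errors
$$e_h(g,u)=\|g-Tu\|_{\mu_h}^2,\qquad \mathrm{Err}(f)=\max_{h\in[H]}e_h(f_h,f_{h+1}),$$
where $\|\cdot\|_{\mu_h}$ is the $L^2(\mu_h)$ norm.

**Assumption 1.** $P_h^\pi\le\mathcal C(\mu)\,\mu_h$ for every step $h$ and policy $\pi$.

The following known lemma turns Bellman error into regret (Duan et al., 2021, Lemma 3.2; see also Xie and Jiang, 2020). We include its telescoping proof in Appendix B.2.

**Lemma 1.** *Every sequence $f$ satisfies $\mathbf{Reg}(\pi_f)\le 2H\sqrt{\mathcal C(\mu)\,\mathrm{Err}(f)}$.*

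## 3 Model Selection Objectives

### 3.1 The Model Selection Problem

**Definition 1.** Let $\mathrm{Approx}(\mathcal F)=\max_{h\in[H],\,u\in\mathcal F}\min_{g\in\mathcal F}e_h(g,u)$. The class $\mathcal F$ is *complete* if this quantity is zero.

The learner receives model classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$. Let $k_*$ be the least index of a complete class, if there is one. The goal is a guarantee governed by the complexity of $\mathcal F_{k_*}$, however large the later classes are.

### 3.2 Limitations of the Printed Bound

Duan et al. (2021) bound the regret by
$$2\sqrt{\mathcal C(\mu)\,H\sum\nolimits_h e_h(f_h,f_{h+1})}.$$
Lemma 1 of Lee et al. (2022) quotes this without the factor $H$ under the root. The omission enters only at the last step of their proof and does not affect their Bellman error bound. It does invalidate the stated regret bound, as Appendix A shows. We therefore state both bounds explicitly.

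## 4 ModBE Algorithm

Suppose that $\mathcal F_{k_*}$ is complete. Its own candidate has small Bellman error, so no challenger should beat it by much. For a candidate $f$ from an earlier class, nestedness puts $f_{h+1}$ in $\mathcal F_{k_*}$. Completeness then supplies a function in $\mathcal F_{k_*}$ equal to $Tf_{h+1}$ under $\mu_h$, so a large Bellman error should be detected.

### 4.1 Full Algorithm

ModBE calls a base algorithm of the following kind.

**Definition 2.** Let $\beta>0$, and let $\omega_{n,\delta}(\mathcal F_k)\ge0$ be known and nondecreasing in $k$. An algorithm $\mathcal B$ is *$(\beta,\omega)$-regular* if, given $n$ samples per step, $\mathcal B(D,\mathcal F_k,\delta)$ returns $f\in\mathcal F_k^H$ such that, with probability at least $1-\delta$,
$$\mathrm{Err}(f)\le\beta\,\mathrm{Approx}(\mathcal F_k)+\omega_{n,\delta}(\mathcal F_k).$$

Split each $D_h$ at random into $N=\lceil0.8n\rceil$ training points and $m=\lfloor0.2n\rfloor$ validation points. The algorithm needs $m\ge1$, so $n\ge5$ and $4m\le N\le8m$. For a sample $S$, define
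$$L_S(g,u)=\frac1{|S|}\sum_{(x,a,r,x')\in S}\big(g(x,a)-r-u(x')\big)^2.$$
Write $\hat L_h$ and $\tilde L_h$ for this loss on the training and validation parts of $D_h$. The parameters of Lee et al. are
$$\omega_k=\omega_{N,\delta/4M}(\mathcal F_k),\qquad \alpha_k=\max\Big\{\omega_k,\frac{200H^2\log(8M^2H|\mathcal F_k|/\delta)}{N}\Big\},$$
$$\zeta=\frac{96H^2\log(16M^2H/\delta)}{m},\qquad \mathrm{Tol}_{k,j}=2\alpha_j+2\zeta+\omega_k.$$
For $k<j$ we have $\omega_k\le\alpha_j$, and hence
$$3\omega_k+2\zeta\le\mathrm{Tol}_{k,j}\le3\alpha_j+2\zeta.\tag{1}$$

> **Algorithm 1: ModBE** (Lee et al., 2022). For $k=1,\dots,M$:
>
> 1. Compute the candidate $f^k=\mathcal B(D_{\rm train},\mathcal F_k,\delta/4M)$.
> 2. For $j>k$ and $h\in[H]$, compute the challenger $g_h^{k,j}\in\arg\min_{g\in\mathcal F_j}\hat L_h(g,f^k_{h+1})$ and the gap
> $$G_h^{k,j}=\tilde L_h(f_h^k,f_{h+1}^k)-\tilde L_h(g_h^{k,j},f_{h+1}^k).$$
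> 3. If $G_h^{k,j}\le\mathrm{Tol}_{k,j}$ for all $j>k$ and $h\in[H]$, return $\hat k=k$ and $\hat\pi=\pi_{f^k}$.

Class $M$, if reached, is fitted and passes the test vacuously. The original pseudocode leaves this last fit implicit.

### 4.2 Rate-Optimal Oracle Inequalities

Let $\iota=\log(M^2H/\delta)$ and
$$R_k=\omega_k+\frac{H^2(\log|\mathcal F_k|+\iota)}{n}.$$

**Theorem 2.** *Let $\mathcal B$ be $(\beta,\omega)$-regular, let $\delta\le1/e$, and suppose that $k_*$ exists. With probability at least $1-\delta$, Algorithm 1 returns $\hat k\le k_*$, and*
$$\mathrm{Err}(f^{\hat k})\lesssim R_{k_*},\qquad \mathbf{Reg}(\hat\pi)\lesssim H\sqrt{\mathcal C(\mu)R_{k_*}}.$$

The standard base algorithm is Fitted Q-Iteration (FQI). Appendix C recalls it and derives its known guarantee from the same moment bound.

**Lemma 2.** *FQI is $(3,\omega)$-regular with $\omega_{n,\delta}(\mathcal F)=200H^2\log(16H|\mathcal F|/\delta)/n$.*

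Substituting this $\omega$ into Theorem 2 gives the following.

**Corollary 1.** *In the setting of Theorem 2 with FQI as the base algorithm, with probability at least $1-\delta$,*
$$\mathbf{Reg}(\hat\pi)\lesssim H^2\sqrt{\frac{\mathcal C(\mu)(\log|\mathcal F_{k_*}|+\iota)}{n}}.$$

#### 4.2.1 Robustness

The argument also gives the companion result of Lee et al. (2022, Theorem 3), which needs no complete class. Define
$$\xi_k=\max_{h\in[H],\,u\in\mathcal F_M}\ \min_{g\in\mathcal F_k}e_h(g,u).$$
This quantity is nonincreasing in $k$ and is at least $\mathrm{Approx}(\mathcal F_k)$.

**Theorem 3.** *Let $\mathcal B$ be $(\beta,\omega)$-regular and let $\delta\le1/e$. With probability at least $1-\delta$,*
$$\mathrm{Err}(f^{\hat k})\lesssim\min_{k\in[M]}\{(1+\beta)\xi_k+R_k\}.$$

For $\beta\ge1$, as with FQI, the factor $1+\beta$ can be replaced by the original $\beta$. Lemma 1 converts the bound into regret.

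## 5 Discussion

The proof of Theorem 2 invokes the base algorithm's guarantee only for $\mathcal F_{k_*}$. Acceptance of that class does not depend on how the challengers are fitted to the training data. Rejection of inaccurate earlier candidates does not depend on how those candidates were produced. We do not address the question of Lee et al. whether $\xi_k$ in Theorem 3 can be replaced by $\mathrm{Approx}(\mathcal F_k)$.

## A On the Dependence on the Horizon

The regret bound printed in Theorem 2 of Lee et al. (2022) is $\mathbf{Reg}(\hat\pi)\lesssim\sqrt{\mathcal C(\mu)HR_{k_*}}$. The next example refutes it, and its FQI corollary, as $H\to\infty$. It also shows that our regret bound for ModBE is tight. It is not used in the proof of Theorem 2.

**Proposition 1.** *For every $H$, every $\delta\le1/e$ and all sufficiently large $n$, there is an instance with $M=k_*=2$ and $\mathcal C(\mu)=2$ on which ModBE with FQI satisfies $\mathbf{Reg}(\hat\pi)\gtrsim H\sqrt{\mathcal C(\mu)R_{k_*}}$ with probability one.*

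*Proof.* Take $n$ large enough that $\zeta\le1$. The states are $[H+1]$, the initial state is $1$, and there are two actions, both moving $x$ to $\min\{x+1,H+1\}$. At each state, label the actions $0$ and $1$ so that the greedy policy of the zero function plays $0$. Set $r(x,a)=a\sqrt\zeta$ for $x\le H$ and $r(H+1,a)=0$. Let $\mu_h$ be uniform on $\{h\}\times\{0,1\}$, so that $\mathcal C(\mu)=2$.

Take $\mathcal F_1=\{0\}$ and $\mathcal F_2=\{T^i0:0\le i\le H\}$. These functions take values in $[0,H]$. Since $T^{H+1}0=T^H0$, the class $\mathcal F_2$ is complete. Since $e_h(0,0)=\zeta/2$, the class $\mathcal F_1$ is not.

The first candidate is $f^1=0$. Its validation loss is at most $\zeta$ and losses are nonnegative, so $G_h^{1,2}\le\zeta\le\mathrm{Tol}_{1,2}$ for every $h$. ModBE therefore accepts it, always plays action $0$, and has regret $H\sqrt\zeta$. Finally, $|\mathcal F_2|\le H+1$ gives $R_2\lesssim H^2\log(H/\delta)/n\lesssim\zeta$. ∎

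## B Proof of Theorem 2

### B.1 A Moment Inequality

Throughout, $\lambda=1/(64H^2)$.

**Lemma 3.** *Fix $f,g,u:\mathcal X\times\mathcal A\to[0,H]$, and let $S$ consist of $s$ i.i.d. transitions from step $h$. Then*
$$\mathbb E\exp\Big(\lambda s\big[L_S(f,u)-L_S(g,u)\big]\Big)\le\exp\Big(\frac{\lambda s}{2}\big[3e_h(f,u)-e_h(g,u)\big]\Big).$$

*Proof.* By independence, it suffices to treat $s=1$. Write $p=e_h(f,u)$, $q=e_h(g,u)$ and $y=r+u(x')\in[0,2H]$. With $f$ and $g$ evaluated at $(x,a)$, let
$$Z=(f-y)^2-(g-y)^2=(f-g)(f+g-2y).$$
Since $\mathbb E[y\mid x,a]=Tu(x,a)$, we have $\mathbb EZ=p-q$. Also $|Z|\le4H|f-g|$, so $|\lambda Z|\le1$ and
$$\mathbb EZ^2\le16H^2\|f-g\|_{\mu_h}^2\le32H^2(p+q).$$
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives
$$\mathbb Ee^{\lambda Z}\le1+\lambda(p-q)+\tfrac\lambda2(p+q)\le e^{\lambda(3p-q)/2}.\qquad∎$$

### B.2 Proof of Theorem 2

Put
$$\mathcal F=\mathcal F_{k_*},\qquad \tau=3\alpha_{k_*}+2\zeta,\qquad \varepsilon=2\tau+\frac{2}{\lambda m}\log\frac{2H|\mathcal F|^3}{\delta}.$$
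Since $N\ge m\ge n/9$ and $\iota\ge1$, we have $\omega_{k_*}\le\varepsilon\lesssim R_{k_*}$. We regard every $f^k$ as defined, whether or not the algorithm reaches class $k$.

**Step 1: the complete class passes.** By regularity and completeness, $\mathrm{Err}(f^{k_*})\le\omega_{k_*}$ except with probability $\delta/4M$. Condition on training data and internal randomness of $\mathcal B$ for which this holds. The candidate and its challengers are then fixed. Lemma 3 on the validation sample and Markov's inequality give, for each $j>k_*$ and $h$,
$$\mathbb P\big(G_h^{k_*,j}>\tfrac32\omega_{k_*}+2\zeta\big)\le e^{-2\lambda m\zeta}=\Big(\frac{\delta}{16M^2H}\Big)^3.$$
Take a union bound over $j$ and $h$, and use (1). With probability at least $1-\delta/2M$, the candidate $f^{k_*}$ has error at most $\omega_{k_*}$ and passes the test.

**Step 2: no inaccurate earlier candidate passes.** Fix $h\in[H]$ and deterministic functions $u,f,g\in\mathcal F$ with $e_h(f,u)>\varepsilon$. Consider the event
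$$g\text{ minimizes }\hat L_h(\cdot,u)\text{ over }\mathcal F\quad\text{and}\quad\tilde L_h(f,u)-\tilde L_h(g,u)\le\tau.\tag{2}$$
Completeness provides a deterministic $t\in\mathcal F$ with $e_h(t,u)=0$. On the event (2),
$$W:=N\big[\hat L_h(t,u)-\hat L_h(g,u)\big]+m\big[\tilde L_h(g,u)-\tilde L_h(f,u)\big]\ge-m\tau.$$
The two brackets are independent. Applying Lemma 3 to each and using $N\ge3m$,
$$\mathbb Ee^{\lambda W}\le\exp\Big(\frac\lambda2\big[(3m-N)\,e_h(g,u)-m\,e_h(f,u)\big]\Big)\le e^{-\lambda m\varepsilon/2}.\tag{3}$$
By Markov's inequality, (2) has probability at most
$$e^{\lambda m(\tau-\varepsilon/2)}=\frac{\delta}{2H|\mathcal F|^3}.$$
Hence, with probability at least $1-\delta/2$, it occurs for no such $(h,u,f,g)$.

**Conclusion.** Both steps succeed with probability at least $1-\delta$. Step 1 gives $\hat k\le k_*$, and it gives $\mathrm{Err}(f^{\hat k})\le\varepsilon$ if $\hat k=k_*$.

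If $\hat k<k_*$, then for each $h$ the functions $(u,f,g)=(f^{\hat k}_{h+1},f^{\hat k}_h,g_h^{\hat k,k_*})$ lie in $\mathcal F$ by nestedness. They satisfy (2), because the candidate passed and $\mathrm{Tol}_{\hat k,k_*}\le\tau$. Step 2 therefore forces $e_h(f,u)\le\varepsilon$.

In either case $\mathrm{Err}(f^{\hat k})\le\varepsilon\lesssim R_{k_*}$, and Lemma 1 gives the regret bound. ∎

*Proof of Lemma 1.* Let $\Delta_h=(f_h-Tf_{h+1})(x_h,a_h)$. For any policy $\pi$, the inequality $f_h(x_h,a_h)\le f_h(x_h)$ and telescoping give
$$\sum_h\mathbb E_\pi\Delta_h=\sum_h\mathbb E_\pi\big[f_h(x_h,a_h)-r(x_h,a_h)-f_{h+1}(x_{h+1})\big]\le\mathbb Ef_1(x_1)-v(\pi),$$
with equality for $\pi=\pi_f$. Thus $\mathbf{Reg}(\pi_f)\le\sum_h(\mathbb E_{\pi_f}\Delta_h-\mathbb E_{\pi^*}\Delta_h)$. By Cauchy–Schwarz and Assumption 1, each of these $2H$ expectations has absolute value at most $\sqrt{\mathcal C(\mu)\mathrm{Err}(f)}$. ∎

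### B.3 Proof of Theorem 3

Let $i$ attain the minimum in the statement. Run Step 2 with $i$ in place of $k_*$, choosing $t\in\mathcal F_i$ with $e_h(t,u)\le\xi_i$. The exponent in (3) increases by at most $\frac32\lambda N\xi_i\le12\lambda m\xi_i$, which is offset by adding $24\xi_i$ to $\varepsilon$. So, except with probability $\delta/2$, the event $\hat k<i$ implies $\mathrm{Err}(f^{\hat k})\lesssim\xi_i+R_i$.

Next apply the estimates of Step 1 to every class $k$, with $b_k=\beta\xi_k+\omega_k$ in place of $\omega_{k_*}$. Except with probability $\delta/2$,
$$\mathrm{Err}(f^k)\le b_k\quad\text{and}\quad G_h^{k,j}\le\tfrac32b_k+2\zeta\qquad\text{for all }k,\ j>k,\ h.$$
This settles the case $\hat k=i$.

For $\hat k>i$, we follow Lee et al. and examine the last rejection. Class $k=\hat k-1\ge i$ failed against some $j\ge\hat k$. Since $\alpha_j\ge\omega_{\hat k}\ge\omega_k$,
$$\tfrac32(\omega_{\hat k}+\omega_k)+2\zeta\le\mathrm{Tol}_{k,j}<\tfrac32(\beta\xi_k+\omega_k)+2\zeta.$$
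Hence $\omega_{\hat k}<\beta\xi_k$, and $\mathrm{Err}(f^{\hat k})\le\beta\xi_{\hat k}+\omega_{\hat k}\le2\beta\xi_i$. ∎

## C FQI Algorithm and Guarantees

FQI chooses $f_h\in\arg\min_{g\in\mathcal F}L_{D_h}(g,f_{h+1})$ for $h=H,\dots,1$.

*Proof of Lemma 2.* Fix $h$ and condition on $u=f_{h+1}$, which is independent of $D_h$. Choose $t\in\mathcal F$ with $e_h(t,u)\le\mathrm{Approx}(\mathcal F)$, and write $\omega=\omega_{n,\delta}(\mathcal F)$. A function $g\in\mathcal F$ can be selected only if $L_{D_h}(t,u)-L_{D_h}(g,u)\ge0$. If $e_h(g,u)>3\,\mathrm{Approx}(\mathcal F)+\omega$, then Lemma 3 and Markov's inequality bound the probability of this by $e^{-\lambda n\omega/2}\le\delta/(H|\mathcal F|)$. A union bound over $g$ and $h$ finishes the proof. ∎
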